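# Order-Value Optimization: Exact Asymptotic Accuracy of Minimizers of a Given Radius in Linear Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods for Order-Value Optimization (OVO) guarantee optimality conditions of a local nature. We determine how accurate such conditions are in parameter fitting. We consider a linear model with intercept and a fixed number of parameters in a box. The $m$ observations have bounded nondegenerate random regressors and smooth symmetric unimodal errors, and a fixed fraction of them is discarded. For $\log m/m\ll\rho\ll m^{-1/3}$, take the set of points that minimize the OVO function within radius $\rho$, center it at the true parameter, and divide it by $\{\log(1/(m\rho^3))/(m\rho)\}^{1/2}$. We prove that this set converges in probability to an explicit convex body. It follows that optimality within radius $\rho$ guarantees consistency if and only if $m\rho/\log m\to\infty$. We also prove that the primal Cauchy method, started at a fixed wrong parameter close enough to the true one, is inconsistent for every choice of its activity tolerance.

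**Key words:** Order-Value Optimization, least quantile of squares, local minimizers, lower bounds, empirical processes.

## 1 Introduction

Let $f_1,\ldots,f_m$ be real functions on $\Omega\subset\mathbb R^n$, and let $f(x)$ be the $p$-th smallest of the numbers $f_1(x),\ldots,f_m(x)$. Andreani, Dunder and Martínez [1] introduced the OVO problem

$$\text{Minimize } f(x)\quad\text{s.t.}\quad x\in\Omega. \tag{1}$$

They proposed a Cauchy method and proved that its limit points are $\varepsilon$-optimal, which is a necessary condition for local minimality. One of their motivations was robust fitting. For a linear model with true parameter $x^*$, this means

$$f_i(x)=(y_i-a_i^Tx)^2,\qquad y_i=a_i^Tx^*+\xi_i. \tag{2}$$

One may try to improve the theorem of [1] by imposing a stronger condition on the limit points. A natural candidate is that $x$ minimize $f$ over a whole ball of radius $\rho$ around $x$. This implies every necessary condition for local minimality, of any order. We ask what it implies about $x-x^*$. Under the assumptions (A1)–(A3) of Section 2, we obtain two results.

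(1) If $m\rho/\log m\to\infty$ and $m\rho^3\to0$, the points that are optimal within radius $\rho$ asymptotically fill the set $x^*+\delta K$. Here $K$ is an explicit convex body and
$$\delta=\left(\frac{\log(1/(m\rho^3))}{m\rho}\right)^{1/2}.$$
Thus the lower and upper bounds on their worst error match, including the constant. A radius $O(\log m/m)$ does not guarantee consistency. No radius $o(m^{-1/3})$ guarantees the accuracy $m^{-1/3}$, which is known for global least median of squares [6].

(2) Start the method of [1] at a fixed point $x_0\ne x^*$ close enough to $x^*$. With probability bounded away from zero, it never moves farther than $O(1/m)$, whatever the tolerance $\varepsilon$.

Section 2 contains the first result, together with its version for finite sets of trial steps. The second result is proved in Section 3. Section 4 gives examples, and Section 5 discusses earlier work.

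## 2 The limit set

We write $\|\cdot\|$ for the supremum norm and $e_1,\ldots,e_n$ for the coordinate vectors. The dimension $n$ is fixed and $m\to\infty$. We make the following assumptions.

**(A1)** The pairs $(a_i,\xi_i)$ are independent copies of $(a,\xi)$. The error $\xi$ is independent of $a$ and has an even $C^1$ density $\varphi$ with $\varphi'<0$ on $(0,\infty)$.

**(A2)** The first coordinate of $a$ equals 1, and $\|a\|_1\le A$. For some $C_0,\kappa>0$, we have $P(|a^Tv|\le s)\le C_0s^\kappa$ whenever $\|v\|=1$ and $s>0$.

**(A3)** $\Omega$ is a compact box with $x^*$ in its interior, and $p=\lceil\tau m\rceil$ with $\tau\in(0,1)$ fixed.

The letters $c,C$ denote positive constants that do not depend on $m$. "W.h.p." means with probability tending to one. In the proofs we translate coordinates so that $x^*=0$.

**Definition.** A *pattern* $U$ is either the cube $[-1,1]^n$ or a finite subset of it that contains $\pm e_1,\ldots,\pm e_n$. For $\rho>0$, let

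$$S(\rho,U)=\{x\in\Omega\mid f(x)\le f(x+\rho u)\text{ for all }u\in U\text{ with }x+\rho u\in\Omega\}.$$

For the cube, these are the points that are optimal within radius $\rho$. For finite $U$, they are the points where a direct search with steps $\rho U$ stops.

Let $t_0$ solve $P(|\xi|\le t_0)=\tau$. Put $\Sigma=E\,aa^T$, which is positive definite by (A2), and

$$H=2|\varphi'(t_0)|\,\Sigma,\qquad \Gamma(u,u')=\varphi(t_0)\,E\big(|a^Tu|+|a^Tu'|-|a^T(u-u')|\big).$$

When points $u_1,\ldots,u_L$ are given, $\Gamma$ also denotes the matrix with entries $\Gamma(u_k,u_l)$. Define $K_U$ as the set of $v\in\mathbb R^n$ such that

$$-\sum_{l=1}^L\nu_l\,u_l^THv\le\sqrt{n\,\nu^T\Gamma\nu}\quad\text{for all }L\ge1,\ u_1,\ldots,u_L\in U,\ \nu\in[0,\infty)^L. \tag{3}$$

**Lemma 2.1.** *The matrices $\Gamma$ are positive semidefinite. The set $K_U$ is compact and convex, and it contains the ellipsoid $v^T\Sigma v\le n\varphi(t_0)/(4A\varphi'(t_0)^2)$.*

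*Proof.* Let $\psi_u(s)=\mathbf 1\{s\le a^Tu\}-\mathbf 1\{s\le0\}$. Then $\int\psi_u=a^Tu$ and $\Gamma(u,u')=2\varphi(t_0)E\int\psi_u\psi_{u'}$. This proves the first claim.

For $u\in U$, the function $\psi_u$ vanishes outside $[-A,A]$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_l\nu_lu_l^T\Sigma v\Big|=\Big|E\int_{-A}^Aa^Tv\sum_l\nu_l\psi_{u_l}\Big|\le\left(\frac{\nu^T\Gamma\nu}{2\varphi(t_0)}\right)^{1/2}(2A\,v^T\Sigma v)^{1/2}.$$

This gives the ellipsoid. Finally, $K_U$ is an intersection of closed half-spaces, and the choices $u=\pm e_j$ bound $Hv$. $\square$

We study $f$ by counting small residuals. Put $r_i(x)=\xi_i-a_i^Tx$, $q=\sqrt f$, and

$$N(x,t)=\#\{i\mid |r_i(x)|\le t\},\qquad G(x,t)=P(|\xi-a^Tx|\le t),\qquad W=N-mG.$$

Then $q(x)\le t$ if and only if $N(x,t)\ge p$. The function $q$ is Lipschitz with constant $A$. Since $q(0)$ is a sample quantile, $q(0)=t_0+O_P(m^{-1/2})$.

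Almost surely, no $n+1$ of the equations $\xi_i=a_i^Tv$ have a common solution $v$. Taking $v=x\pm te_1$, we see that at most $2n$ indices satisfy $|r_i(x)|=t$, for all $(x,t)$. Hence $p\le N(x,q(x))\le p+2n$, and

$$\begin{aligned}N(x',q(x))-N(x,q(x))>2n&\ \Longrightarrow\ f(x')<f(x),\\ N(x',q(x))-N(x,q(x))<-2n&\ \Longrightarrow\ f(x')>f(x).\end{aligned} \tag{4}$$

For $t>0$, the function $G$ is $C^2$, with

$$\nabla_xG=E\,a\{\varphi(t+a^Tx)-\varphi(t-a^Tx)\},\qquad \partial_tG=E\{\varphi(t+a^Tx)+\varphi(t-a^Tx)\}.$$

Thus, as $(x,t)\to z_0:=(0,t_0)$,

$$\nabla_xG(x,t)=-Hx+o(\|x\|),\qquad \partial_tG(x,t)\to2\varphi(t_0). \tag{5}$$

Fix $0<t_1<t_2$ with $\max_\Omega G(\cdot,t_1)<\tau<\min_\Omega G(\cdot,t_2)$. For $t>0$, the quotient $\{\varphi(t-s)-\varphi(t+s)\}/s$ extends to a continuous positive function of $(s,t)$. Therefore, on $\Omega\times[t_1,t_2]$,

$$\|\nabla_xG\|\le C\|x\|,\qquad x^T\nabla_xG\le-c\|x\|^2. \tag{6}$$

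Also, $\partial_tG\ge c$ on $\Omega\times(0,t_2]$.

We use one standard inequality for empirical processes. Call a set $\{(a,\xi)\mid|\xi-a^Tx|\le t\}$ a *slab*. Let $X_i$ be at most $m$ independent points of $\mathbb R^{n+1}$ with an arbitrary common law. Let $\mathcal F$ be a family of differences of two indicators of slabs, all vanishing outside one set of probability at most $\pi$. Then, for $s\ge1$, with probability at least $1-\exp(-s)$,

$$\sup_{g\in\mathcal F}\Big|\sum_i\big(g(X_i)-Eg(X_i)\big)\Big|\le C\big(\sqrt{m\pi s}+s\big), \tag{7}$$

where $C$ depends only on $n$. This combines the maximal inequality for Vapnik–Chervonenkis classes [11, Theorems 2.6.7 and 2.14.1] with Bousquet's inequality [2]. Taking $\pi=1$ shows that, w.h.p., $t_1\le q\le t_2$ on $\Omega$.

Until the end of the proof of Theorem 2.1, the deterministic sequence $\rho=\rho_m$ satisfies

$$m\rho/\log m\to\infty,\qquad m\rho^3\to0. \tag{8}$$

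We set

$$\lambda=\log\frac1{m\rho^3},\qquad \delta=\sqrt{\frac{\lambda}{m\rho}},\qquad b=m\rho\delta=\sqrt{m\rho\lambda}.$$

Then $\lambda\to\infty$, $\delta\to0$, $b\delta=\lambda$ and $\delta/\rho=\sqrt\lambda\exp(\lambda/2)$.

The next lemma shows that $b$ is the scale of the oscillations of $W$.

**Lemma 2.2.** *Let $w(z)=1+\log(1+\|z-z_0\|/\delta)$. There is a constant $C_1$ such that, for each fixed $\sigma\in(0,1]$, w.h.p.*

$$|W(z)-W(z')|\le C_1\sqrt\sigma\,b\,w(z)\quad\text{for all }z,z'\in\mathbb R^{n+1}\text{ with }\|z-z'\|\le\sigma\rho.$$

*Proof.* For $k\in\mathbb Z^{n+1}$, consider the slabs whose parameters lie within $2\sigma\rho$ of $z_0+\sigma\rho k$. Their indicators agree outside a set of probability at most $C\sigma\rho$. Apply (7) to their differences, with $s_k=\lambda+(n+2)\log(1+\|k\|)$. The failure probabilities add up to $O(\exp(-\lambda))$.

Given $z$, obtain $k$ by rounding $(z-z_0)/(\sigma\rho)$ toward zero. For large $m$ we have $\delta/(\sigma\rho)\le\exp(\lambda)$, so $s_k\le(n+3)\lambda w(z)$. The right-hand side of (7) is then at most $C(\sqrt\sigma+\delta)\,b\,w(z)$, and eventually $\delta\le\sqrt\sigma$. $\square$

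As a first consequence, $S(\rho,U)$ lies within distance $O(\delta)$ of the true parameter.

**Lemma 2.3.** *There is a constant $R$ such that, w.h.p., for every $x\in\Omega$ with $\|x\|>R\delta$, one of the points $x\pm\rho e_j$ lies in $\Omega$ and has a smaller value of $f$.*

*Proof.* Let $t=q(x)\in[t_1,t_2]$. By (6), some $j$ satisfies $x_j\,\partial_{x_j}G(x,t)\le-c\|x\|^2$. For this $j$, both $|x_j|$ and $|\partial_{x_j}G(x,t)|$ are at least $c\|x\|$. Since $\rho=o(\delta)$, the point $x'=x-\rho\,\mathrm{sign}(x_j)e_j$ lies in $\Omega$, and $G(x',t)-G(x,t)\ge c\rho\|x\|$.

W.h.p., $\|(x,q(x))-z_0\|\le A\|x\|+\delta$ for all $x$. Lemma 2.2 then gives

$$N(x',t)-N(x,t)\ge b\,\big\{c\|x\|/\delta-C_1-C_1\log(2+A\|x\|/\delta)\big\}.$$

If $R$ is large, this is at least $b>2n$, and (4) applies. $\square$

Now fix any $R>0$, and define

$$Q=\{z\mid\|z-z_0\|\le(AR+1)\delta\},\qquad \Lambda=Q\cap(\rho/\lambda)\mathbb Z^{n+1}.$$

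The grid $\Lambda$ has $\exp(O(\lambda))$ points. W.h.p., $(x,q(x))\in Q$ for all $\|x\|\le R\delta$. By Lemma 2.2, uniformly on $Q$, a displacement of size $O(\rho)$ changes $W$ by $O_P(b)$, and one of size $o_P(\rho)$ changes it by $o_P(b)$. The same holds on any fixed dilation of $Q$.

The main difficulty is that the increments of $W$ are needed at the level $q(x)$. This level depends on all the data, and its fluctuations may be much larger than $\rho$. We predict it with a second sample, which leaves the increments at scale $\rho$ essentially undetermined.

Let $\omega=\min\{\lambda,1/\delta\}$ and $h=\omega\rho$, so that $\rho\ll h\ll\delta$. Partition $\mathbb R$ into intervals of length $h$, called cells. Independently for each $i$, draw $\tilde\xi_i$ from the law of $\xi$ conditioned on the cell that contains $\xi_i$.

The sample $(a_i,\tilde\xi_i)$ has the same law as the original one. Let $\tilde N$ and $\tilde q$ be computed from it, and let $\mathcal G$ be the $\sigma$-field it generates. Given $\mathcal G$, the $\xi_i$ are independent, and $\xi_i$ has the law of $\xi$ conditioned on the cell of $\tilde\xi_i$.

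**Lemma 2.4.** *Uniformly for $\|x\|\le R\delta$ and $\|x'-x\|\le\rho$, we have $q(x')-\tilde q(x)=o_P(\rho)$.*

*Proof.* For fixed $z=(x,t)\in\Lambda$, the difference $N(z)-\tilde N(z)$ is a sum of $m$ independent centered terms bounded by 1. A term can be nonzero only if $\xi_i$ is within $h$ of $a_i^Tx\pm t$, so its variance is at most $Ch$. Bernstein's inequality and a union bound give

$$\max_\Lambda|N-\tilde N|=O_P(\sqrt{mh\lambda}+\lambda)=O_P(\sqrt\omega\,b)=o_P(m\rho).$$

Lemma 2.2, applied to both samples, extends this bound to $Q$. For fixed $\sigma\in(0,1]$, it follows from (5) and Lemma 2.2 that, uniformly,

$$N(x',\tilde q(x)\pm\sigma\rho)=\tilde N(x,\tilde q(x))\pm2\varphi(t_0)\sigma m\rho+o_P(m\rho).$$

The first term on the right is $p+O(1)$. Hence, w.h.p., $|q(x')-\tilde q(x)|\le\sigma\rho$ for all the points considered. $\square$

The following lemma identifies the extreme values of the normalized increments

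$$Z(x,u)=b^{-1}\{W(x+\rho u,q(x))-W(x,q(x))\}.$$

**Lemma 2.5.** *Fix $u_1,\ldots,u_L\in\mathbb R^n$ and $\nu\in\mathbb R^L$, and let $Z(x)=(Z(x,u_l))_{l\le L}$.*

*(a) We have $\sup_{\|x\|\le R\delta}\nu^TZ(x)\le\sqrt{n\,\nu^T\Gamma\nu}+o_P(1)$.*

*(b) If $\nu^T\Gamma\nu<n$ and $V$ is a fixed nonempty open subset of $\{\|v\|\le R\}$, then $\inf_{x\in\delta V}\|Z(x)-\Gamma\nu\|=o_P(1)$.*

*Proof. Step 1: reduction to conditionally independent sums.* For $z=(x,t)\in\Lambda$, let $k_i(z)\in\{0,\pm1\}^L$ have the entries

$$k_{il}=\mathbf 1\{|r_i(x+\rho u_l)|\le t\}-\mathbf 1\{|r_i(x)|\le t\}.$$

Given $a$, the slabs at $(x+\rho u,t)$ and $(x+\rho u',t)$ differ on two intervals of length $\rho|a^T(u-u')|$, located at $\pm t_0+o(1)$. By polarization, $E\,k_ik_i^T=\rho(\Gamma+o(1))$ uniformly on $\Lambda$.

Say that $i$ is *near* $z$ if $\big||\tilde\xi_i-a_i^Tx|-t\big|\le2h$. This event belongs to $\mathcal G$ and has probability at most $Ch$. For large $m$, we have $k_i=0$ unless $i$ is near $z$. If $i$ is near $z$, the conditional density of $\xi_i$ is at most $2/h$, so $P(k_i\neq0\mid\mathcal G)\le C/\omega$.

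Thus the entries of $E[k_i\mid\mathcal G]$ and $E[k_ik_i^T\mid\mathcal G]$ are bounded by $C/\omega$ and have variance at most $C\rho/\omega$. They are independent over $i$. By Bernstein's inequality, their sums over $i$ differ from their expectations by

$$O_P\big(\sqrt{m\rho\lambda/\omega}+\lambda/\omega\big)=o_P(b),$$

uniformly on $\Lambda$. Moreover,

$$\sum_iE[k_{il}\mid\mathcal G]^2\le\frac C\omega\sum_iE[k_{il}^2\mid\mathcal G]=o_P(m\rho).$$

Put $Y_i=k_i-E[k_i\mid\mathcal G]$. We have shown that, uniformly on $\Lambda$,

$$\sum_i(k_i-Ek_i)=\sum_iY_i+o_P(b),\qquad \sum_iE[Y_iY_i^T\mid\mathcal G]=m\rho(\Gamma+o_P(1)). \tag{9}$$

Let $\mathcal X=\{x\in(\rho/\lambda)\mathbb Z^n\mid\|x\|\le R\delta\}$. For $x\in\mathcal X$, let $T(x)$ be the multiple of $\rho/\lambda$ nearest to $\tilde q(x)$. The function $T$ is $\mathcal G$-measurable, and w.h.p. its graph lies in $\Lambda$.

By Lemma 2.4, $T(x)-q(x)=o_P(\rho)$ uniformly. The same lemma shows that $\tilde q$ changes by $o_P(\rho)$ over a distance $\rho$. Subdividing segments, we get, w.h.p.,

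$$|T(x)-T(x')|\le\tfrac12\|x-x'\|\quad\text{for all }x,x'\in\mathcal X\text{ with }\|x-x'\|\ge\rho. \tag{10}$$

Write $Y_i(x)=Y_i(x,T(x))$ and $\hat Z(x)=b^{-1}\sum_iY_i(x)$. By (9) and Lemma 2.2, $Z=\hat Z+o_P(1)$ uniformly on $\mathcal X$. Moving $x$ to a nearest point of $\mathcal X$ also changes $Z(x)$ by $o_P(1)$. So it suffices to prove (a) and (b) for $\hat Z$ on $\mathcal X$.

The conditional estimates below are made on events of $\mathcal G$ whose probability tends to one, and on which the $\mathcal G$-measurable $o_P(1)$ terms are bounded by a deterministic $o(1)$.

*Step 2: proof of (a).* For fixed $s>0$, Bernstein's inequality and (9) give

$$P\big(\nu^T\hat Z(x)\ge s\mid\mathcal G\big)\le\exp\left(-\frac{\lambda s^2}{2\nu^T\Gamma\nu+o(1)}\right).$$

Since $|\mathcal X|=\exp\{(n/2+o(1))\lambda\}$, the sum over $\mathcal X$ tends to zero when $s^2>n\,\nu^T\Gamma\nu$.

*Step 3: distant points share few observations.* Assume that $\nu^T\Gamma\nu<n$. Choose $\zeta>0$ with

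$$\tfrac12\nu^T\Gamma\nu+2\zeta<n(\tfrac12-\zeta).$$

Let $\ell$ be the smallest multiple of $\rho/\lambda$ that is at least $\rho\exp(\zeta\lambda)$. The set $\mathcal J=\ell\mathbb Z^n\cap\delta V$ is contained in $\mathcal X$ and has cardinality

$$J=\exp\{(n(\tfrac12-\zeta)+o(1))\lambda\}.$$

Let $B$ be the largest number of indices that are near both $(x,T(x))$ and $(x',T(x'))$, over distinct $x,x'\in\mathcal J$. We claim that

$$\delta^2B=o_P(1). \tag{11}$$

Consider deterministic points $(x,t),(x',t')\in\Lambda$ with $\|x-x'\|\ge\ell$ and $|t-t'|\le\|x-x'\|/2$. If $i$ is near both, then $\tilde\xi_i$ is within $2h$ of $a_i^Tx\pm t$ and of $a_i^Tx'\pm t'$. For large $m$, both signs equal the sign of $\tilde\xi_i$. Hence

$$\big|a_i^T\{x-x'\pm(t-t')e_1\}\big|\le4h.$$

The vector in braces has norm at least $\ell/2$. By (A1) and (A2), the probability $\pi$ of being near both points is at most $Ch(h/\ell)^\kappa$. Since $\omega\le\lambda$, for large $m$,

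$$\delta^2m\pi\le C\lambda\,\omega^{1+\kappa}\exp(-\kappa\zeta\lambda)\le\exp(-\kappa\zeta\lambda/2).$$

Fix $\chi>0$ and put $j=\lceil\chi/\delta^2\rceil$. The probability that at least $j$ indices are near both points is at most $(3m\pi/j)^j\le\exp(-c\lambda/\delta^2)$. There are $\exp(O(\lambda))$ pairs, and $\delta\to0$. A union bound and (10) prove (11).

*Step 4: proof of (b).* In this step all probabilities are conditional on $\mathcal G$. For $x\in\mathcal J$, define

$$D_x=\prod_{i=1}^m\big(1+\delta\,\nu^TY_i(x)\big).$$

The factors are independent, have mean 1, and equal $1+O(\delta)$. So $D_x$ is the density of a probability measure $P_x$ under which the $\xi_i$ remain independent. By (9), under $P_x$:

- the vector $\sum_iY_i(x)$ has mean $b(\Gamma\nu+o(1))$, and its entries have variance $O(m\rho)=o(b^2)$;
- the sum $\sum_i(\nu^TY_i(x))^2$ has mean $m\rho(\nu^T\Gamma\nu+o(1))$ and variance $O(m\rho)$.

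We also have

$$\log D_x=\delta\sum_i\nu^TY_i(x)-\frac{\delta^2}2(1+O(\delta))\sum_i(\nu^TY_i(x))^2.$$

By Chebyshev's inequality, $\hat Z(x)\to\Gamma\nu$ and $\lambda^{-1}\log D_x\to\frac12\nu^T\Gamma\nu$ in $P_x$-probability, uniformly in $x$. For fixed $\chi>0$, the events

$$F_x=\big\{\|\hat Z(x)-\Gamma\nu\|\le\chi,\ \ D_x\le J\exp(-\zeta\lambda)\big\}$$

therefore satisfy $\min_xP_x(F_x)\to1$. Thus $X=J^{-1}\sum_{x\in\mathcal J}D_x\mathbf 1_{F_x}$ has $EX\to1$.

For $x\ne x'$, independence gives

$$E\,D_xD_{x'}=\prod_i\big(1+\delta^2E[\nu^TY_i(x)\,\nu^TY_i(x')]\big)\le\exp(C\delta^2B).$$

We bound the diagonal terms of $EX^2$ with the restriction on $D_x$ in $F_x$. By (11),

$$EX^2\le\exp(-\zeta\lambda)+\exp(C\delta^2B)\to1.$$

Hence $P(X>0)\ge(EX)^2/EX^2\to1$. So, w.h.p., some $F_x$ occurs. $\square$

We can now prove the main result.

**Theorem 2.1.** *Assume (A1)–(A3) and (8), and let $U$ be a fixed pattern. Then the Hausdorff distance between*

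$$\left(\frac{m\rho}{\log(1/(m\rho^3))}\right)^{1/2}\big(S(\rho,U)-x^*\big)\qquad\text{and}\qquad K_U$$

*tends to zero in probability.*

*Proof.* Take $R$ as in Lemma 2.3, large enough that $K_U\subset\{\|v\|<R\}$. By (5), uniformly for $x=\delta v$ with $\|v\|\le R$, and for $\|u\|\le2$,

$$b^{-1}\{N(x+\rho u,q(x))-N(x,q(x))\}=Z(x,u)-u^THv+o_P(1). \tag{12}$$

*Upper bound.* By Lemma 2.3, we need only consider points $x=\delta v\in S(\rho,U)$ with $\|v\|\le R$. For large $m$, all their trial points lie in $\Omega$. Fix $u_1,\ldots,u_L\in U$ and $\nu\ge0$. By (4) and (12), $Z(x,u_l)\le u_l^THv+o_P(1)$. Lemma 2.5(a), applied to $-\nu$, gives

$$-\sum_l\nu_lu_l^THv\le\sqrt{n\,\nu^T\Gamma\nu}+o_P(1),$$

uniformly over these points.

Fix $\chi>0$. By compactness, there are finitely many inequalities (3) such that each $v$ with $\|v\|\le R$ and $\mathrm{dist}(v,K_U)\ge\chi$ violates one of them by a fixed positive amount. Hence, w.h.p., $S(\rho,U)/\delta$ contains no such $v$.

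*Lower bound.* By compactness, it suffices to fix $s\in(0,1)$ and $v\in sK_U$, and to show that $\mathrm{dist}(v,S(\rho,U)/\delta)=o_P(1)$.

Choose $\gamma\in(0,1)$ and $s_2$ with $s_1:=s\sqrt{1+\gamma}<s_2<1$. Let $U'=U\setminus\{0\}$ if $U$ is finite, and $U'=\{\gamma\le\|u\|\le1+\gamma\}$ if $U$ is the cube. The kernel $\Gamma$ is positively homogeneous of degree one. So (3) implies that, for all finite families in $U'$ and all $\mu\ge0$,

$$\sum_l\mu_lu_l^THv\ge-s_1\sqrt{n\,\mu^T\Gamma\mu}.$$

The kernel $\Gamma$ is also continuous and nonnegative, and $\Gamma(u,u)>0$ on $U'$. Partition $U'$ into finitely many sets within each of which $\Gamma\ge c$. One of them carries a fixed fraction of the total weight, so $\mu^T\Gamma\mu\ge c(\sum_l\mu_l)^2$. Consequently there is $\beta>0$, independent of the family, such that

$$\sum_l\mu_l(u_l^THv-3\beta)\ge-s_2\sqrt{n\,\mu^T\Gamma\mu}\quad\text{for all }\mu\ge0. \tag{13}$$

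The right-hand side of (13) is the minimum of $\mu^Ty$ over the compact convex set $\{y=\Gamma\nu\mid\nu^T\Gamma\nu\le ns_2^2\}$. If this set did not meet $\{y\mid y_l\le u_l^THv-3\beta\text{ for all }l\}$, a strictly separating vector $\mu\ge0$ would contradict (13). Thus, for every finite family in $U'$, there is $\nu$ with

$$\nu^T\Gamma\nu<n,\qquad(\Gamma\nu)_l\le u_l^THv-3\beta\quad\text{for all }l. \tag{14}$$

Take the family to be a $\sigma$-net of $U'$. By Lemma 2.2, we can fix $\sigma$ so small that, w.h.p., replacing $u\in U'$ by a nearest $u_l$ changes each of $Z(x,u)$ and $u^THv$ by at most $\beta/2$, for all $\|x\|\le R\delta$. Let $V$ be an arbitrarily small open neighborhood of $v$ such that $|u^TH(v'-v)|\le\beta/2$ for $v'\in V$ and $u\in U'$.

By Lemma 2.5(b), w.h.p. there is $x=\delta v'\in\delta V$ with $\|Z(x)-\Gamma\nu\|\le\beta/2$. Adding these four errors to (14), we obtain

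$$Z(x,u)-u^THv'\le-\beta\quad\text{for all }u\in U'.$$

By (12) and (4), $f(x+\rho u)>f(x)$ for all $u\in U'$.

If $U$ is finite, then $x\in S(\rho,U)$. If $U$ is the cube, let $\hat x$ minimize $f$ over the ball of radius $(1+\gamma)\rho$ around $x$. Then $\|\hat x-x\|<\gamma\rho$, so that ball contains the ball of radius $\rho$ around $\hat x$. Hence $\hat x\in S(\rho,U)$. Since $\rho=o(\delta)$, the proof is complete. $\square$

The theorem also determines which radii guarantee consistency.

**Corollary 2.1.** *Assume (A1)–(A3). Let $U$ be the cube and let $\rho=\rho_m$ be any positive deterministic sequence. Then $\sup_{x\in S(\rho,U)}\|x-x^*\|\to0$ in probability if and only if $m\rho/\log m\to\infty$.*

*Proof.* The sets $S(\rho,U)$ shrink as $\rho$ grows. If $m\rho/\log m\to\infty$, apply Theorem 2.1 with the radius $\min\{\rho,m^{-1/2}\}$.

Conversely, suppose that the supremum tends to zero in probability, while $\rho\le C\log m/m$ along a subsequence. Choose a deterministic $s_m\to0$, with $s_m\ge1/\log m$, such that the supremum is at most $s_m$ w.h.p. The radius $\rho'=\log m/(ms_m)$ satisfies (8) and eventually exceeds $\rho$ along the subsequence. By Theorem 2.1 and Lemma 2.1, w.h.p. $S(\rho',U)$ contains a point at distance at least $c\sqrt{s_m}$ from $x^*$. This is a contradiction. $\square$

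**Remark.** Suppose that we append any number of gross outliers, whose absolute residuals exceed $t_2$ throughout $\Omega$, and keep $p$ unchanged. W.h.p. this does not alter $f$ on $\Omega$. Both results remain valid, with $m$ the number of good observations.

## 3 The Cauchy method from a fixed initial point

The inaccurate points of Section 2 depend on the data. One might hope that the method of [1], which tries long steps first, avoids them when $\varepsilon$ is well chosen. We show that no choice of $\varepsilon$ makes it consistent.

The method has parameters $\theta\in(0,1)$, $\eta\in(0,1]$, $\Delta>0$ and $\varepsilon>0$. At $x_k$ it forms

$$I_\varepsilon(x_k)=\{i\mid|f_i(x_k)-f(x_k)|\le\varepsilon\},\qquad M_k(d)=\max_{i\in I_\varepsilon(x_k)}\nabla f_i(x_k)^Td.$$

Among the directions with $x_k+d\in\Omega$ and $\|d\|\le\Delta$, it selects $d_k$ with $M_k(d_k)\le\eta\min M_k$. It stops if $M_k(d_k)=0$. Otherwise it sets $x_{k+1}=x_k+\alpha_kd_k$, where backtracking provides $\alpha_k\in(0,1]$ with

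$$f(x_{k+1})\le f(x_k)+\theta\alpha_kM_k(d_k). \tag{15}$$

**Theorem 3.1.** *Assume (A1)–(A3) and fix $\theta,\eta,\Delta$. There are $r_0,C_2>0$ with the following property. For each fixed $x_0$ with $\|x_0-x^*\|\le r_0$, there are events, of probability bounded away from zero for large $m$, on which*

$$\|x_k-x_0\|\le C_2/m$$

*for every $\varepsilon>0$ and every iterate $x_k$ of the method started at $x_0$.*

*Proof.* The auxiliary symbols introduced in this proof are local to it.

*Step 1: constants.* By (A2), the support of $a$ contains points $a^0,\ldots,a^n$, any $n$ of which are linearly independent. Choose signs $s_j$ so that a combination of the vectors $s_ja^j$ with positive coefficients vanishes. There are then neighborhoods $B_j$ of $a^j$ and a number $\gamma>0$ such that:

(P1) for each $u$ there is $j$ with $s_ja^Tu\le-\gamma\|u\|$ for all $a\in B_j$;

(P2) for each $j$ there is a unit vector $d^j$ with $s_la^Td^j\ge\gamma$ for all $l\ne j$ and $a\in B_l$.

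Observation $i$ has *type* $j$ if $a_i\in B_j$ and $s_jr_i(x_0)>0$. Define

$$C_2=\frac2\gamma,\quad C_3=4+8AC_2,\quad \Delta'=\min\{\Delta,\tfrac12\mathrm{dist}(0,\partial\Omega)\},\quad \beta=\frac{\theta\eta\gamma t_1\Delta'}{2t_2\Delta}.$$

Let $t\in[t_1,t_2]$, $\|x_0\|\le r_0$ and $x_0+u\in\Omega$. By (6),

$$G(x_0+u,t)-G(x_0,t)\le Cr_0\|u\|.$$

For $\|u\|\le r_0$ this follows from the gradient bound. Otherwise it follows from $G(x_0+u,t)\le G(0,t)\le G(x_0,t)+Cr_0^2$.

Lowering the level from $t$ to $t-\beta\|u\|$ reduces $G$ by at least $c\min\{\beta\|u\|,t_1\}$. Since $\Omega$ is bounded, we can fix $r_0\le\Delta'/2$ so small that

$$G(x_0+u,t-\beta\|u\|)-G(x_0,t)\le-c\|u\|. \tag{16}$$

*Step 2: an event of positive probability.* Let $R_{(1)}<\cdots<R_{(m)}$ be the ordered values of $|r_i(x_0)|$. Put $t=R_{(p)}=q(x_0)$, and let $\bar t\in(t_1,t_2)$ solve $G(x_0,\bar t)=\tau$. Fix an integer $J$, to be chosen below, and put $\ell=(n+1)J$. The *cluster* consists of the observations of ranks $p-\ell+1,\ldots,p$. Let $\mathcal E$ be the event that:

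(i) $|t-\bar t|\le m^{-1/4}$ and $t-R_{(p-\ell+1)}\le1/m$;

(ii) both $t-R_{(p-\ell)}$ and $R_{(p+1)}-t$ lie in $[C_3/m,\,2C_3/m]$;

(iii) the cluster splits into $n+1$ groups of $J$ observations, group $j$ being of type $j$.

The $\ell+1$ spacings involved, multiplied by $m$, converge in law to independent exponential variables. Given the absolute residuals, the pairs $(a_i,\mathrm{sign}\,r_i(x_0))$ are independent. Each type has conditional probability bounded below when the absolute residual lies in $[t_1,t_2]$. Hence $\liminf P(\mathcal E)>0$.

*Step 3: no long displacement gives sufficient decrease.* Condition on the observations of ranks $p-\ell,\ldots,p+1$, and assume $\mathcal E$. The other observations form two independent samples, drawn from the original law conditioned on $|r(x_0)|<R_{(p-\ell)}$ and on $|r(x_0)|>R_{(p+1)}$. For each sample, the size divided by the probability of the conditioning event is $m(1+o(1))$.

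For $x_0+u\in\Omega$, let $X(u)$ be the sum, over these two samples, of

$$g_u=\mathbf 1\{|r(x_0+u)|\le t-\beta\|u\|\}-\mathbf 1\{|r(x_0)|\le t\}.$$

The functions $g_u$ with $\|u\|\le s$ vanish outside a set of probability at most $Cs$, under the original law and under both conditioned laws. By (ii), the omitted range of residuals has probability at most $C/m$. With (16), the conditional mean of $X(u)$ is therefore at most $C-cm\|u\|$ for large $m$. These constants do not depend on $J$.

Apply (7) to both samples, for $\|u\|\le2^j/m$ and $s=j+3$, with $j=0,1,\ldots$. The failure probabilities add up to less than $1/2$. With conditional probability at least $1/2$, we get

$$\sup_uX(u)\le\sup_{j\ge0}\big\{C-c2^j+C\sqrt{2^j(j+3)}+C(j+3)\big\}=:C_4<\infty.$$

Choose $J>C_4+1$.

Suppose that $\|u\|>C_2/m$. By (P1), all $J$ members of some group satisfy $|r_i(x_0+u)|\ge t-1/m+\gamma\|u\|>t$. Among the observations on which we conditioned, only that of rank $p+1$ can have $g_u>0$. So $N(x_0+u,t-\beta\|u\|)\le p+C_4+1-J<p$. We have proved that, on a subevent of $\mathcal E$ of probability at least $P(\mathcal E)/2$,

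$$q(x)>q(x_0)-\beta\|x-x_0\|\quad\text{for all }x\in\Omega\text{ with }\|x-x_0\|>C_2/m. \tag{17}$$

*Step 4: the iterates.* Work on this subevent, and suppose that $x_0,\ldots,x_k$ lie within $C_2/m$ of $x_0$. For large $m$, the quantity $|f_i(x_k)-f(x_k)|$ is at most $3q(x_k)(1+2AC_2)/m$ in the cluster. Outside the cluster it is at least $q(x_k)(C_3-2AC_2)/m$, which is larger. Thus $I_\varepsilon(x_k)$ either contains the cluster or is contained in it.

For a member of group $j$, we have $\nabla f_i(x_k)=-2|r_i(x_k)|s_ja_i$ and $|r_i(x_k)|\ge t_1/2$. If $I_\varepsilon(x_k)$ meets every group, then (P1) gives $M_k(d)\ge0$ for all $d$, and the method stops.

Otherwise, $I_\varepsilon(x_k)$ lies in the cluster and misses some group $j$. The direction $\Delta'd^j$ is feasible, so (P2) gives $M_k(d_k)\le-\eta\gamma t_1\Delta'$. We have $\alpha_k\ge\|x_{k+1}-x_k\|/\Delta$ and $q(x_k)+q(x_{k+1})\le2t_2$. Hence (15) yields

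$$q(x_{k+1})\le q(x_k)-\beta\|x_{k+1}-x_k\|.$$

The same inequality holds at the earlier iterations. Summing, we get $q(x_{k+1})\le q(x_0)-\beta\|x_{k+1}-x_0\|$. By (17), $\|x_{k+1}-x_0\|\le C_2/m$, which completes the induction. $\square$

## 4 Examples

Consider first the location model, where $n=1$ and $a=1$. For $\nu\ge0$, the function $\sum_l\nu_l\psi_{u_l}$ of Lemma 2.1 is nonnegative on $(0,1]$ and nonpositive on $[-1,0]$. Applying the Cauchy–Schwarz inequality on each interval gives

$$\Big|\sum_l\nu_lu_l\Big|\le\left(\frac{\nu^T\Gamma\nu}{2\varphi(t_0)}\right)^{1/2},$$

with equality for a single point $u=\pm1$. Therefore, for every pattern,

$$K_U=[-k_0,k_0],\qquad k_0=\frac{\sqrt{\varphi(t_0)/2}}{|\varphi'(t_0)|}.$$

In this model, testing the two points $x\pm\rho$ gives asymptotically the same guarantee as testing the whole interval between them.

For standard normal errors and $\tau=1/2$, we get $k_0\approx1.86$. If $\rho=m^{-1/2}$, the worst error of a point that is optimal within radius $\rho$ is $(k_0/\sqrt2+o_P(1))\,m^{-1/4}\sqrt{\log m}$.

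Consider next the cubic model of [1], where $a=(1,t,t^2,t^3)^T$. Suppose that the nodes are drawn independently from a bounded density on a bounded interval. Then (A2) holds with $\kappa=1/3$, by the Remez inequality. Assume also (A1), (A3) and (8).

The eight trial steps $\pm\rho e_j$ then guarantee an error $O_P(\delta)$. A search that accepts only decreasing steps of this form terminates, because it stays on a finite grid. By Theorem 2.1 and Lemma 2.1, requiring optimality over the entire ball of radius $\rho$ can improve only the constant in this guarantee.

## 5 Conclusions

Under (A1)–(A3), strengthening the conclusion of [1] from $\varepsilon$-optimality to local minimality does not yield a consistency guarantee. What matters is the radius within which optimality holds. Theorem 2.1 gives the exact relation between this radius and the worst error in the range $\log m/m\ll\rho\ll m^{-1/3}$.

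For $p\approx m/2$, problem (1)–(2) is Rousseeuw's least median of squares [9]. Kim and Pollard [6] established the cube-root asymptotics of its global minimizer, and Krivulin [7] counted its local minimizers. Spurious local minimizers of other nonsmooth empirical objectives are studied in [10] and [12].

Minimizers within a prescribed radius were considered by Chen, Sun and Yin [3]. They derived upper error bounds from deterministic bounds on oscillations, and Lemma 2.3 follows the same principle. We know of no earlier matching lower bound or limit set for OVO.

Lemma 2.5 is related to the functional limit laws for increments of empirical processes of Deheuvels and Mason [4] and of Mason [8]. Here the increments are taken along the random graph of $q$, and different points of that graph share observations. The second sample and estimate (11) deal with these two features. Averaging likelihood ratios over many locations is a standard device in lower bounds for testing; see [5].

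We have not determined the limit of $S(\rho,U)$ when $\rho$ is of exact order $\log m/m$ or $m^{-1/3}$, nor when $n$ grows with $m$. The probability obtained in Theorem 3.1 may be small. That theorem rules out consistency, but it does not describe a typical run.

## References

[1] R. Andreani, C. Dunder and J. M. Martínez, *Order-Value Optimization: formulation and solution by means of a primal Cauchy method*, Mathematical Methods of Operations Research 58, 387–399, 2003.

[2] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, Comptes Rendus Mathématique 334, 495–500, 2002.

[3] Y. Chen, Y. Sun and W. Yin, *Run-and-Inspect Method for nonconvex optimization and global optimality bounds for R-local minimizers*, Mathematical Programming 176, 39–67, 2019.

[4] P. Deheuvels and D. M. Mason, *Functional laws of the iterated logarithm for the increments of empirical and quantile processes*, Annals of Probability 20, 1248–1287, 1992.

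[5] L. Dümbgen and V. G. Spokoiny, *Multiscale testing of qualitative hypotheses*, Annals of Statistics 29, 124–152, 2001.

[6] J. Kim and D. Pollard, *Cube root asymptotics*, Annals of Statistics 18, 191–219, 1990.

[7] N. Krivulin, *An analysis of the least median of squares regression problem*, Computational Statistics, Vol. 1, Heidelberg: Physica-Verlag, 471–476, 1992.

[8] D. M. Mason, *A uniform functional law of the logarithm for the local empirical process*, Annals of Probability 32, 1391–1418, 2004.

[9] P. J. Rousseeuw, *Least median of squares regression*, Journal of the American Statistical Association 79, 871–880, 1984.

[10] L. Tian and J. O. Royset, *Failure of uniform laws of large numbers for subdifferentials and beyond*, arXiv:2511.16568, 2025.

[11] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, New York: Springer, 1996.

[12] P. Wang, M. Díaz and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384, 2026.
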